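# Bounded Regret for Multi-Modal Learning MPC with a Deadline, Cell-Structured Constraints and Generic Smooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a repeated task admits several routes, Learning Model Predictive Control (LMPC) can settle on the wrong one. Multi-Modal LMPC selects routes by a bandit rule. Its regret after $T$ iterations is $O(\log T)$ relative to the best limiting cost of its modes, provided that the modes are finitely many, consistently classified and summably convergent. We replace the bandit bonus by a learned lower bound on the cost-to-go. We consider tasks with a fixed deadline, smooth stage costs with known bounds, and constraints with a cell structure. These include piecewise-affine systems with polyhedral constraints and obstacles, and smooth nonlinear systems constrained only through compact input sets. For almost every small linear, quadratic and multiplicative reweighting of the cost, the regret is bounded uniformly in $T$, relative to the global optimum of the reweighted task. None of the three hypotheses on modes is needed, and the controller solves a single one-step problem per sampling instant. We also prove two limits for deterministic controllers that evaluate the cost only within the prediction horizon of visited states: the earlier hypotheses alone do not permit bounded regret, and "almost every" cannot be replaced by "every".

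## I. INTRODUCTION

Model Predictive Control (MPC) looks only a few steps ahead, so its performance on a long task depends on its terminal cost. For repeated tasks, Rosolia and Borrelli [3] proposed Learning MPC (LMPC), which builds this cost from earlier executions. A recorded cost-to-go is an upper bound on the optimal one. A route that was first driven badly therefore looks expensive and may never be tried again.

Hashimoto and Hashimoto [1] addressed this with Multi-Modal LMPC (MM-LMPC), which keeps one controller per cluster of trajectories and chooses among them by a lower confidence bound. Their main theorem is an $O(\log T)$ regret bound, and the extended version with Kishida [2] has the same rate. This guarantee has three limitations. The regret grows because inferior modes are revisited forever. The benchmark is the best limit of the mode-specific controllers, which can exceed the optimal cost. Finally, summable convergence within each mode is assumed rather than proved.

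We remove these limitations for tasks with a deadline, smooth costs with known bounds, and cell-structured constraints (Assumptions 1 and 2). Our terminal cost interpolates stored lower bounds, so an unexplored route looks cheap until the data rule it out. For almost every small reweighting of the cost, the total regret against the global optimum of the reweighted task is finite, with an explicit high-probability bound (Theorem 3). For a point mass among arbitrary obstacles, with actuation penalized rather than bounded, this bound is polynomial in the deadline and independent of the number of routes.

Our hypotheses neither imply nor follow from those of [1]. In particular, they exclude the minimum-time Dubins example of that paper. Some change is unavoidable. Among deterministic controllers that, like MM-LMPC, evaluate the cost only within the horizon of visited states, none has bounded regret under the hypotheses of [1] alone, and none has it for every smooth cost (Theorem 4).

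**Related works on optimistic learning and dynamic programming:** Optimality of LMPC for constrained linear-quadratic problems is studied in [4]. Acting greedily on an optimistic value function and updating it at visited states is the idea of real-time dynamic programming [5]. Optimistic bounds by convex-hull interpolation appear in [6], and the representation of value functions by paraboloids is standard in max-plus methods [7]. The offline multilevel method of [8] reduces complexity under convexity conditions near optimal trajectories. Our controller combines the ideas of [5]–[7], and the main contribution is its analysis.

Packing arguments give iteration bounds polynomial in the inverse accuracy for dual dynamic programming [9], [10], and polynomial regret for deterministic Lipschitz systems [11]. Our preliminary Theorem 2 is of this kind. In noise-free global optimization, exponential convergence and bounded regret are known for nondegenerate optima [12], [13], but applied here those methods would search over whole input sequences. Our random model follows smoothed analysis [14], [15]. The key step, Lemma 3, adapts the cap-covering technique of convex geometry [16], [17]. It needs no constraint qualification or second-order condition at the optimum.

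## II. PROBLEM FORMULATION

Consider a task with deadline $H\ge2$ and state $x_t\in\mathbb R^n$:

$$
\begin{aligned}
J^*=\min\ &\sum_{t=0}^{H-1}h_t(x_t,u_t)\\
\text{s.t. }\ &x_{t+1}=f_t(x_t,u_t),\quad (x_t,u_t)\in Z_t,\quad x_0=x_S,\quad x_H=x_F .
\end{aligned}\tag{1}
$$

Appending time to the state, making the final state absorbing and adding constants to the $h_t$ gives the form used in [1]. The task is executed repeatedly, and $c_j$ is the cost of iteration $j$. The regret is

$$R_T=\sum_{j=1}^T(c_j-J^*).$$

**Assumption 1 (Smooth Cost).** Each $h_t$ has a locally Lipschitz gradient. On bounded sets, bounds on $|h_t|$, $|\nabla h_t|$ and the Lipschitz constant of $\nabla h_t$ are known.

**Assumption 2 (Cell Structure).** We are given disjoint finite sets of *cells* $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Each cell $s$ has a nonempty compact convex set $\Omega_s\subset\mathbb R^n$, with $x_S\in\Omega_{s_0}$. Each $s\in\mathcal S_t$, $t<H$, has a nonempty compact metric space $W_s$ of *moves*, a locally constant successor map $s^+:W_s\to\mathcal S_{t+1}$, and continuous maps $\mu_s,F_s$ on $\mathbb R^n\times W_s$ such that:

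(a) $F_s(x,w)=f_t(x,\mu_s(x,w))\in\Omega_{s^+(w)}$ for $x\in\Omega_s$.

(b) $\mu_s$ and $F_s$ are differentiable in $x$, with derivatives bounded and Lipschitz on $\Omega_s$, uniformly in $w$.

(c) The trajectories generated from $(s_0,x_S)$ by sequences of moves, with inputs $\mu_s(x,w)$, are exactly the feasible trajectories of (1).

Cells depend only on the dynamics and constraints. Section VI-A constructs them for two classes of tasks.

We next define the reweighting. Fix $0<\sigma\le1/(2H)$ and $Q=[-\sigma,\sigma]^{n+2}$. Let $\theta=(\theta_1,\dots,\theta_{H-1})\in Q^{H-1}$, where $\theta_t=(a_t,b_t,\tau_t)$ and $a_t\in\mathbb R^n$. Put $\omega_0=1$ and $\omega_t=\prod_{i=1}^t(1+\tau_i)\in[\frac12,2]$, and define

$$h_0^\theta=h_0,\qquad h_t^\theta(x,u)=\omega_th_t(x,u)+\omega_{t-1}\big(a_t\cdot x+b_t|x|^2\big).\tag{2}$$

The nominal task is $\theta=0$. The parameter is fixed before the first iteration. In Sections IV and V, the controller, $c_j$, $J^*$ and $R_T$ all refer to the cost $h^\theta$.

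## III. REVIEW OF MULTI-MODAL LMPC

MM-LMPC [1] stores, for each mode $m$, the visited states and their recorded costs-to-go. They form the terminal set and terminal cost of a horizon-$N$ problem. Iteration $j$ runs the mode minimizing $\hat c_m-\kappa\sqrt{\log j/n_m}$, where $\hat c_m$ is the mode's best cost so far and $n_m$ counts its executions.

Let $c_{m,k}$ be the cost of the $k$-th execution of mode $m$, let $c_m^*$ be its limit, and put $c^*=\min_mc_m^*$. Assumptions 1–3 of [1] ask for continuous dynamics, compact constraints, a stage cost that is positive away from the goal, and a feasible initial trajectory. Assumptions 4–6 ask for finitely many modes, eventually consistent classification, and $\sum_k(c_{m,k}-c_m^*)<\infty$. Under these, [1, Theorem 4] gives

$$\sum_{j=1}^T(c_j-c^*)=O(\log T).\tag{3}$$

Since $c^*\ge J^*$, a bound on $R_T$ also bounds the left side of (3) on the same task.

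A fair comparison must restrict how the cost is accessed. We call a controller **$N$-local** if it is deterministic, completes every iteration feasibly, and uses only:

- the dynamics, the constraints and any bounds supplied in advance;
- the initial trajectories and their stage costs;
- the stage costs along continuations of at most $N$ steps from states that the plant has visited.

MM-LMPC with deterministic classification and tie-breaking is $N$-local.

**Remark 1.** Without locality, (3) is easily improved: run MM-LMPC in simulation and let the plant replay the cheapest trajectory found so far. By the proof of [1, Theorem 4], modes with $c_m^*>c^*$ take $O(\log j)$ of the first $j$ iterations. With $K$ modes and $j$ large, some optimal mode has thus been run at least $k=\lceil j/(2K)\rceil$ times. The replayed cost exceeds $c^*$ by at most $\sum_m(c_{m,k}-c_m^*)$, which is summable in $j$. The controller below uses no such simulation and pays for all its exploration.

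## IV. PROPOSED METHODOLOGY: LMPC WITH AN OPTIMISTIC TERMINAL COST

### A. Curvature Constants

For $s\in\mathcal S_t$ write $\bar h_s(x,w)=h_t^\theta(x,\mu_s(x,w))$. Set $M_H=\Lambda_H=0$. For $t=H-1,\dots,1$, consider the functions

$$\chi(x)=\bar h_s(x,w)+p\cdot F_s(x,w)+\tfrac12M_{t+1}|F_s(x,w)|^2\tag{4}$$

for all $s\in\mathcal S_t$, $w\in W_s$, $|p|\le\Lambda_{t+1}$ and $\theta$. Choose $M_t$ so that every $\nabla\chi$ is $M_t$-Lipschitz on $\Omega_s$. Then choose $\Lambda_t$ so that $|\nabla\chi(x)-M_tx|\le\Lambda_t$ there. Assumptions 1 and 2 and the chain rule provide such constants.

Let $\Gamma\ge1$ bound all $M_t$ and $\Lambda_t$, as well as $|x|$ and $|\bar h_s(x,w)|$ for $x\in\Omega_s$, uniformly in $s$, $w$ and $\theta$. A cell is *intermediate* if $1\le t\le H-1$. Let $S$ be the number of intermediate cells.

### B. Terminal Cost

After iteration $j$, each intermediate cell $s\in\mathcal S_t$ holds a finite set $\mathcal D_s^j$ of state–value pairs. Initially it holds one arbitrary point of $\Omega_s$ with the value $-4\Gamma^3(H-t)$. Define

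$$L_s^j(x)=\min_{|p|\le\Lambda_t}\ \max_{(y,\ell)\in\mathcal D_s^j}\Big[\ell+p\cdot(x-y)+\tfrac12M_t\big(|x|^2-|y|^2\big)\Big],\tag{5}$$

and put $L_s^j=0$ for $s\in\mathcal S_H$. For a family $\varphi=(\varphi_s)$, the Bellman operator is

$$(\mathcal T\varphi)_s(x)=\min_{w\in W_s}\Big[\bar h_s(x,w)+\varphi_{s^+(w)}\big(F_s(x,w)\big)\Big].\tag{6}$$

### C. Summary of the Proposed Algorithm

**Algorithm 1.** Iteration $j\ge1$ starts at $(s_0^j,x_0^j)=(s_0,x_S)$.

1. At each time $t=0,\dots,H-1$, solve (6) at $(s_t^j,x_t^j)$ with $\varphi=L^{j-1}$, and call the optimal value $\ell_t^j$. Apply a minimizing move, which determines $(s_{t+1}^j,x_{t+1}^j)$.
2. After the iteration, add $(x_t^j,\ell_t^j)$ to the data of cell $s_t^j$ for $1\le t\le H-1$.

The minimizations over $w$ and $p$ form a single problem, with one constraint per pair stored in the successor cell. As in [1], these problems are assumed to be solved globally. Ties may be broken by any deterministic rule based on the same information, so Algorithm 1 is 1-local.

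## V. THEORETICAL ANALYSIS

Assumptions 1 and 2 hold throughout this section. We first treat feasibility and convergence for every $\theta$, and then bound the regret for almost every $\theta$.

**Theorem 1 (Recursive Feasibility).** *Every problem solved by Algorithm 1 has a minimizer. Every iteration satisfies the constraints and reaches $x_F$ at time $H$.*

*Proof.* The functions (5) are continuous and $s^+$ is locally constant, so (6) minimizes a continuous function over a nonempty compact set. The second claim is Assumption 2(c). ∎

Let $V_s$ be the optimal cost-to-go over move sequences, so that $V=\mathcal TV$, $V_s=0$ on $\mathcal S_H$, and $V_{s_0}(x_S)=J^*$. For $s\in\mathcal S_t$, $t\ge1$, let $\mathcal F_s$ be the class of functions $\varphi$ on $\Omega_s$ such that each $x\in\Omega_s$ has a *slope* $p$, $|p|\le\Lambda_t$, with

$$\varphi(y)-\varphi(x)\le p\cdot(y-x)+\tfrac12M_t\big(|y|^2-|x|^2\big)\qquad(y\in\Omega_s).\tag{7}$$

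Every member of $\mathcal F_s$ is $2\Gamma^2$-Lipschitz.

**Lemma 1 (Monotone Lower Bounds).** *For every intermediate cell $s$ and every $j\ge0$, the functions $L_s^j$ and $V_s$ belong to $\mathcal F_s$, and $L_s^j(y)\ge\ell$ for $(y,\ell)\in\mathcal D_s^j$. Moreover,*

$$L_s^j\le L_s^{j+1},\qquad L_s^j\le(\mathcal TL^j)_s\le V_s .$$

*Proof.* First, $\mathcal T$ preserves the classes. Let $\varphi_{s'}\in\mathcal F_{s'}$ for all $s'\in\mathcal S_{t+1}$. Let $w$ attain (6) at $x$, and let $p$ be a slope of $\varphi_{s^+(w)}$ at $F_s(x,w)$. Using the same move at $y$, and with $\chi$ as in (4),

$$(\mathcal T\varphi)_s(y)-(\mathcal T\varphi)_s(x)\le\chi(y)-\chi(x)\le\nabla\chi(x)\cdot(y-x)+\tfrac12M_t|y-x|^2 .$$

This is (7) with slope $\nabla\chi(x)-M_tx$. In particular, $V_s\in\mathcal F_s$.

Next, a minimizing $p$ in (5) is a slope of $L_s^j$ at $x$, so $L_s^j\in\mathcal F_s$. It is immediate from (5) that $L_s^j$ dominates the data and is nondecreasing in $j$. If $\varphi\in\mathcal F_s$ also dominates the data, inserting its slope at $x$ into (5) gives $L_s^j(x)\le\varphi(x)$.

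To obtain $L_s^j\le(\mathcal TL^j)_s$, it therefore suffices that $\mathcal TL^j$ dominate the data. A pair recorded in iteration $i\le j$ satisfies $\ell=(\mathcal TL^{i-1})_s(y)\le(\mathcal TL^j)_s(y)$. For the initial pair, note that $L^0\ge-4\Gamma^3(H-t-1)-2\Gamma^2-\Gamma^3/2$ on the cells of time $t+1$. Hence

$$(\mathcal TL^j)_s\ge(\mathcal TL^0)_s\ge-4\Gamma^3(H-t)\qquad(s\in\mathcal S_t,\ 0\le t<H).\tag{8}$$

Finally, backward induction on $t$ gives $L^j\le\mathcal TL^j\le\mathcal TV=V$. ∎

For an intermediate cell $s$, let $Y_s$ be the set of states $x$ such that some move sequence reaches $(s,x)$. Let $J_s^{\rm in}(x)$ be the least cost of doing so. Define

$$\Delta_s=J_s^{\rm in}+V_s-J^*\ge0,\qquad e_s^j=V_s-L_s^{j-1}\ge0,\qquad\gamma_j=c_j-\ell_0^j .$$

Thus $\Delta_s(x)$ is the loss from passing through $(s,x)$, and $e_s^j$ is the error of the terminal cost. The controller observes $\gamma_j$. Put $\varepsilon_k=5H\Gamma^32^{-k}$ for $k\ge0$.

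**Lemma 2 (Bound on Iteration Cost).**

*(a) $0\le c_j-J^*\le\gamma_j\le\varepsilon_0$.*

*(b) $e_s^j\le\Delta_s+\gamma_j$ on $Y_s$. If iteration $j$ visits $(s,y)$, then $\Delta_s(y)\le\gamma_j$ and $e_s^j(y)\le\gamma_j$.*

*(c) For $\varepsilon>0$, the iterations with $\gamma_j\in(\varepsilon/2,\varepsilon]$ can be divided into at most $4HS$ groups. The iterations $j$ of one group visit a common intermediate cell $s$, at states $y_j$, and*

$$e_s^j(y_j)-e_s^j(y_i)>\frac{\varepsilon}{4H}\qquad\text{for } i<j\text{ in the group}.\tag{9}$$

*Proof.* (a) Lemma 1 gives $\ell_0^j\le J^*$. Also $c_j\le H\Gamma$, and $\ell_0^j\ge-4H\Gamma^3$ by (8).

(b) Apply $L^{j-1}\le\mathcal TL^{j-1}$ along a cheapest move sequence to $(s,x)$. This gives $\ell_0^j\le J_s^{\rm in}(x)+L_s^{j-1}(x)$, that is,

$$e_s^j(x)\le\Delta_s(x)+J^*-\ell_0^j .$$

The claims follow because $J^*\le c_j$ and, at a visited state, $\Delta_s(y)\le c_j-J^*$.

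(c) Let $\eta_t^j=\ell_t^j-L^{j-1}_{s_t^j}(x_t^j)$. The value $\ell_t^j$ is the stage cost paid at time $t$ plus $L^{j-1}$ at the next state. Summing over $t$ gives $\gamma_j=\sum_{t=1}^{H-1}\eta_t^j$, so $\eta_t^j>\varepsilon/(2H)$ for some $t$. Choose such a $t$ and put $s=s_t^j$, $y_j=x_t^j$.

Divide $[0,\varepsilon]$ into $4H$ intervals of equal length. Group the iterations by $s$ and by the interval containing $e_s^j(y_j)$. For $i<j$ in one group, Lemma 1 gives $L_s^{j-1}(y_i)\ge\ell_t^i$. Therefore

$$e_s^j(y_i)\le e_s^i(y_i)-\eta_t^i<e_s^j(y_j)+\frac{\varepsilon}{4H}-\frac{\varepsilon}{2H}.\qquad∎$$

We will use the standard volume bound for packings. For a seminorm whose kernel has codimension at most $q$, a family with pairwise distances in $(r,R]$ has at most $(1+2R/r)^q$ members.

**Theorem 2 (Asymptotic Global Optimality).** *For every $\theta$, including $\theta=0$, we have $c_j\to J^*$. Moreover, $R_T=O(\log T)$ if $n=1$, and $R_T=O(T^{1-1/n})$ if $n\ge2$.*

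*Proof.* The function $e_s^j$ is $4\Gamma^2$-Lipschitz. By (9), the states of a group are more than $\varepsilon/(16H\Gamma^2)$ apart, so the group has at most $(1+64H\Gamma^3/\varepsilon)^n$ members. Thus $O(\varepsilon_k^{-n})$ iterations have $\gamma_j\in(\varepsilon_{k+1},\varepsilon_k]$, and $\gamma_j\to0$. Iterations with $\gamma_j\le T^{-1/n}$ contribute at most $T^{1-1/n}$ to $R_T$. Each scale $\varepsilon_k>T^{-1/n}$ contributes $O(\varepsilon_k^{1-n})$. Summing proves the claim. ∎

Bounded regret requires much smaller groups. We will show that each visited state is nearly optimal both for the true weights and for a second weight vector, determined by the slope of the terminal cost. The next lemma says that, for most weights, such a change affects all nearly optimal states almost equally.

**Lemma 3 (Near-Optimal Points under Generic Weights).** *Let $Y$ be a nonempty set, let $G:Y\to\mathbb R$ and $z:Y\to\mathbb R^d$ be bounded, and let $Q=[-\sigma,\sigma]^d$. Define*

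$$g_y(\vartheta)=G(y)+\vartheta\cdot z(y)-\inf_{y'\in Y}\big[G(y')+\vartheta\cdot z(y')\big].$$

*There is a constant $\beta_d\ge1$, depending only on $d$, with the following property. For all $\varepsilon,A>0$ there is a Borel set $\mathcal N$ with $\operatorname{vol}\mathcal N\le(\beta_d/A)\operatorname{vol}Q$ such that, for $\vartheta\in Q\setminus\mathcal N$, $\vartheta'\in2Q$ and $y,y'\in Y$,*

$$\max\{g_y(\vartheta),g_{y'}(\vartheta),g_y(\vartheta')\}\le\varepsilon\ \Longrightarrow\ \big|(\vartheta'-\vartheta)\cdot(z(y')-z(y))\big|\le A\varepsilon.\tag{10}$$

*Proof.* For a convex body $K\subset\mathbb R^d$ and $0<\alpha<1$, let $K^\alpha$ be $K$ shrunk about its centroid by the factor $1-\alpha$. With $r=\alpha/(d+1)$,

$$\zeta-r(\xi-\zeta)\in K\qquad(\zeta\in K^\alpha,\ \xi\in K).\tag{11}$$

To see this, place the centroid at $0$, so that $-K\subset dK$ by Minkowski's theorem [18]. The point in (11) combines $\zeta/(1-\alpha)\in K$ and $-\xi/d\in K$ with nonnegative coefficients. Their sum is $(1+r)(1-\alpha)+rd=1-r\alpha\le1$, and $0\in K$.

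*Step 1: a covering.* The functions $g_y$ are convex, nonnegative and uniformly Lipschitz, and their differences are affine. Consider only those $y$ for which $g_y\le\varepsilon$ somewhere in $2Q$. The sets

$$K_y=\{\xi\in2Q:g_y(\xi)\le2\varepsilon\}$$

are then convex bodies whose volumes have a positive lower bound. Hence there is a finite maximal family $y_1,\dots,y_\nu$ for which the sets $K_{y_i}^{1/2}$ are pairwise disjoint. Put $\lambda=8d+12$ and

$$E_i=\{\xi\in2Q:g_{y_i}(\xi)\le\lambda\varepsilon\}.$$

Contracting $E_i$ by the factor $1/\lambda$ toward a point of $2Q$ where $g_{y_i}\le\varepsilon$ maps it into $K_{y_i}$. Consequently,

$$\sum_i\operatorname{vol}E_i\le(2\lambda)^d\sum_i\operatorname{vol}K_{y_i}^{1/2}\le(4\lambda)^d\operatorname{vol}Q.\tag{12}$$

We claim that every $K_y$ lies in some $E_i$. By maximality, there are $i$ and $\zeta\in K_y^{1/2}\cap K_{y_i}$. The affine function $\phi=g_y-g_{y_i}$ satisfies $\phi\le2\varepsilon$ on $K_y$ and $\phi(\zeta)\ge-2\varepsilon$. For $\xi\in K_y$, (11) with $r=1/(2d+2)$ gives

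$$(1+r)\phi(\zeta)-r\phi(\xi)\le2\varepsilon .$$

Thus $-\phi(\xi)\le(8d+10)\varepsilon$, and $g_{y_i}(\xi)=g_y(\xi)-\phi(\xi)\le\lambda\varepsilon$. This proves the claim.

*Step 2: the exceptional set.* Let $\beta_d=2d(d+1)(\lambda+1)(4\lambda)^d$. If $A\le\beta_d$, take $\mathcal N=Q$. Otherwise put

$$\alpha=\frac{2(d+1)(\lambda+1)}{A}<1,\qquad\mathcal N=\bigcup_i(E_i\setminus E_i^\alpha).$$

The volume bound follows from (12) and $1-(1-\alpha)^d\le d\alpha$.

Let $\vartheta\in Q\setminus\mathcal N$, assume the left side of (10), and set $v=\vartheta'-\vartheta$. Both $\vartheta$ and $\vartheta'$ lie in $K_y$, hence in one $E_i$, and then $\vartheta\in E_i^\alpha$. By (11), $\vartheta-rv\in E_i$ for $r=\alpha/(d+1)$.

For $\tilde y\in\{y,y'\}$, the affine function $g_{\tilde y}-g_{y_i}$ has gradient $z(\tilde y)-z(y_i)$. It is at most $\varepsilon$ at $\vartheta$, and at least $-\lambda\varepsilon$ at both $\vartheta+v$ and $\vartheta-rv$. Therefore

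$$|v\cdot(z(\tilde y)-z(y_i))|\le(\lambda+1)\varepsilon/r=A\varepsilon/2 .$$

The triangle inequality gives (10). ∎

We can now prove the main result.

**Theorem 3 (Bounded Regret against the Global Optimum).** *Let Assumptions 1 and 2 hold, let $\theta$ be uniform on $Q^{H-1}$, and let $0<\delta<1$. Put*

$$\Xi=HS\left(\frac{HS\Gamma}{\sigma\delta}\right)^{n+1}.$$

*With probability at least $1-\delta$, Algorithm 1 on the task with cost $h^\theta$ satisfies*

$$\sup_{T\ge1}R_T\le\sum_{j=1}^\infty\gamma_j\le C_nH\Gamma^3\,\Xi,\tag{13}$$

*and, for every $k\ge1$, at most $C_n\Xi\,k^{2n+3}$ iterations have $c_j-J^*>\varepsilon_k$. The constant $C_n$ depends only on $n$. In particular, $\sup_TR_T<\infty$ for Lebesgue-almost every $\theta\in Q^{H-1}$.*

*Proof.* We apply Lemma 3 in every cell and at every scale, and then bound the size of the groups in Lemma 2(c).

*Step 1: the good event.* Fix an intermediate cell $s\in\mathcal S_t$ with $Y_s\neq\emptyset$, and fix all blocks of $\theta$ except $\theta_t$. By (2), the cost from time $t$ onward is

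$$\omega_{t-1}\big[a_t\cdot x_t+b_t|x_t|^2+(1+\tau_t)\Psi\big],\qquad\Psi=h_t+\sum_{i>t}h_i^\theta/\omega_t .$$

Neither $\Psi$ nor $J_s^{\rm in}$ involves $\theta_t$. Let $\tilde V(x)$ be the minimum of $\Psi$ over move sequences from $(s,x)$, and set

$$z(x)=\omega_{t-1}\big(x,\ |x|^2,\ \tilde V(x)\big),\qquad G(x)=J_s^{\rm in}(x)+\omega_{t-1}\tilde V(x).$$

These maps are bounded on $Y_s$ and independent of $\theta_t$. Since $1+\tau_t>0$,

$$V_s(x)=(a_t,b_t,1+\tau_t)\cdot z(x),\qquad\Delta_s(x)+J^*=G(x)+\theta_t\cdot z(x).\tag{14}$$

Apply Lemma 3 with $Y=Y_s$, $d=n+2$, tolerance $2\varepsilon_k$ and

$$A=A_k=2\beta_{n+2}S(k+1)^2/\delta .$$

Conditionally on the other blocks, (10) fails at $\vartheta=\theta_t$ with probability at most $\delta/(2S(k+1)^2)$.

The failure event is measurable in $\theta$. A failure is witnessed by a point $\vartheta'\in2Q$ and finitely many move sequences, subject to equalities and inequalities between continuous functions. Move sequences form a compact metric space, so the event is a projection of a countable union of compact sets.

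By Fubini's theorem and a union bound, (10) holds for all $s$ and $k$ with probability at least $1-\delta$. Fix such a $\theta$. Fix also $\varepsilon=\varepsilon_k$ and a group $I$ from Lemma 2(c), with cell $s\in\mathcal S_t$.

*Step 2: separation.* For $j\in I$, let $p_j$ be a slope of $L_s^{j-1}$ at $y_j$, and define

$$v_j=\Big(a_t-\frac{p_j}{\omega_{t-1}},\ b_t-\frac{M_t}{2\omega_{t-1}},\ 1+\tau_t\Big).$$

Then $|v_j|_\infty\le3\Gamma$. By (7) and (14),

$$e_s^j(x)-e_s^j(y_j)\ge v_j\cdot\big(z(x)-z(y_j)\big)\qquad(x\in Y_s).\tag{15}$$

Consider the seminorm $\|\xi\|=\sup_{j\in I}|v_j\cdot\xi|$. The vectors $v_j$ share their last two coordinates, so its kernel has codimension at most $n+1$. Taking $x=y_i$ in (15) and using (9) gives

$$\|z(y_j)-z(y_i)\|>\frac{\varepsilon}{4H}\qquad(i<j\text{ in }I).\tag{16}$$

*Step 3: diameter.* Let $\rho=\sigma/(3\Gamma)<1$ and $\vartheta_j=\theta_t-\rho v_j\in2Q$. By (15), $e_s^j(y_j)\ge0$ and Lemma 2(b),

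$$v_j\cdot(z(x)-z(y_j))\le\Delta_s(x)+\varepsilon\qquad(x\in Y_s).$$

Together with (14) and $\Delta_s(y_j)\le\varepsilon$, this yields

$$
\begin{aligned}
&\big[G(x)+\vartheta_j\cdot z(x)\big]-\big[G(y_j)+\vartheta_j\cdot z(y_j)\big]\\
&\qquad=\Delta_s(x)-\Delta_s(y_j)-\rho\,v_j\cdot(z(x)-z(y_j))\\
&\qquad\ge(1-\rho)\Delta_s(x)-(1+\rho)\varepsilon\ \ge\ -2\varepsilon .
\end{aligned}
$$

Hence $g_{y_j}(\vartheta_j)\le2\varepsilon$. Also $g_{y_i}(\theta_t)\le\Delta_s(y_i)\le\varepsilon$ for every $i\in I$. Now (10) gives $\rho|v_j\cdot(z(y_i)-z(y_j))|\le2A_k\varepsilon$ for all $i,j\in I$. Applying this to two indices $i,i'$ and taking the supremum over $j$,

$$\|z(y_i)-z(y_{i'})\|\le4A_k\varepsilon/\rho\qquad(i,i'\in I).\tag{17}$$

*Step 4: counting.* The factor $\varepsilon$ cancels in the ratio of (17) to (16), so the packing bound gives

$$|I|\le\big(1+96A_kH\Gamma/\sigma\big)^{n+1}.$$

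There are at most $4HS$ groups. Thus at most $C_n'\Xi(k+1)^{2n+2}$ iterations have $\gamma_j\in(\varepsilon_{k+1},\varepsilon_k]$, where $C_n'$ depends only on $n$. Summing over the first $k$ scales and using Lemma 2(a) gives the iteration count. Moreover,

$$\sum_j\gamma_j\le5H\Gamma^3C_n'\,\Xi\sum_{k\ge0}2^{-k}(k+1)^{2n+2},$$

which is (13). Letting $\delta\to0$ proves the last statement. ∎

## VI. EXAMPLE STUDY

The examples are analytical. We first verify Assumption 2 for two classes of tasks, and then construct tasks on which bounded regret is impossible.

### A. Tasks with a Cell Structure

**Proposition 1 (Construction of Cells).** *A feasible task (1) satisfies Assumption 2 in each of the following cases.*

*(i) The $f_t$ have locally Lipschitz derivatives, and the feasible trajectories are exactly those with $u_t\in U_t$ for all $t$, where the $U_t$ are arbitrary compact sets.*

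*(ii) Each $Z_t$ is a finite union of polytopes, on each of which $f_t$ is affine.*

*Proof.* (i) Use one cell per time, with moves $U_t$, $\mu(x,w)=w$, $\Omega_0=\{x_S\}$ and $\Omega_{t+1}=\operatorname{conv}f_t(\Omega_t\times U_t)$.

(ii) Start with a single cell $\{x_F\}$ at time $H$ and work backward. A *piece* is a pair $\pi=(P,s')$, where $P$ is one of the polytopes of $Z_t$ and $s'\in\mathcal S_{t+1}$. It defines the polytope

$$P_\pi=\{(x,u)\in P:f_t(x,u)\in\Omega_{s'}\}.$$

A *basis* $B$ consists of a piece and $\dim u$ of its defining inequalities whose coefficient vectors in $u$ are linearly independent. Turning these into equalities gives an affine map $u=u_B(x)$. Put

$$O_B=\{x:(x,u_B(x))\in P_\pi\},\qquad I_t(x)=\{B:x\in O_B\}.$$

The cells at time $t$ are the distinct nonempty sets $I=I_t(x)$, with the polytopes $\Omega_I=\bigcap_{B\in I}O_B$. At time $0$ we keep only $I_0(x_S)$.

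A move at $I$ selects a piece $\pi=(P,s')$ represented in $I$, and convex weights $w_B$ on the bases of that piece in $I$. Its input is $\sum_Bw_Bu_B(x)$ and its successor is $s'$. The map $F_I$ is given by the affine formula for $f_t$ on $P$. Convexity of $P_\pi$ gives (a) and the feasibility of all generated trajectories. Condition (b) holds because the maps are affine in $x$.

Conversely, take a feasible trajectory. We show by backward induction that it is generated through the cells $I_t(x_t)$. If $s'$ is the cell assigned to $x_{t+1}$, then $(x_t,u_t)\in P_\pi$ for some piece $\pi=(P,s')$. The input $u_t$ is a convex combination of vertices of $\{u:(x_t,u)\in P_\pi\}$. Each vertex equals $u_B(x_t)$ for a basis $B\in I_t(x_t)$ of that piece, which provides the required move. ∎

Case (ii) allows hard input bounds, polyhedral obstacles and exact arrival together. The construction does not use the cost, but the number of cells may be exponential in $H$. For general dynamics, $\Gamma$ may be exponential in $H$ as well.

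Both are small in the following reach-avoid task. Let $\xi_t$ be the position of a point mass, and take $x_t=(\xi_{t-1},\xi_t)$ and $u_t=\xi_{t+1}$. Let $U_t$ be any compact free space, except that $U_{H-2}=U_{H-1}=\{\xi_F\}$. The cost may penalize speed, acceleration and terrain, and need not be convex. As in [1], obstacles are avoided at the sampling instants.

This is case (i), so $S=H-1$. The dynamics are linear, with a state matrix of norm one. For a fixed workspace radius and fixed bounds in Assumption 1, (4) allows $M_t=M_{t+1}+O(1)$ and $\Lambda_t=\Lambda_{t+1}+O(1+M_t)$. Thus $\Gamma=O(H^2)$. In fixed dimension, (13) is then polynomial in $H$, $1/\sigma$ and $1/\delta$, whatever the number and shape of the obstacles. By comparison, the bound of [1] has one logarithmic term for each inferior mode.

### B. Tasks without Bounded Regret

**Theorem 4 (Limits of Local Controllers).** *Fix $N\ge2$.*

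*(a) There is a family of tasks, on each of which horizon-$N$ MM-LMPC satisfies Assumptions 1–6 of [1] with two modes, such that every $N$-local controller has $\sup_T\sum_{j\le T}(c_j-c^*)=\infty$ on some member.*

*(b) There is a family of tasks with $n=3$, satisfying Assumptions 1 and 2 with common cells and bounds, such that every $N$-local controller has $\sup_TR_T=\infty$ on some member at $\theta=0$.*

*Proof.* In both parts $H=N+2$, and the members differ only in the cost at time $N+1$.

(a) Two branches lead from $x_S$ to $x_F$ in $H$ steps, and each branch is a mode. The first is a single path with cost $3/(2H)$ per step.

The second has states $(t,k)$ with $1\le t\le N+1$ and *level* $k\in\{0,1,\dots,\infty\}$. From $x_S$ one may enter at any level, at cost $1/H$. Each later step changes the level by at most one, with level $\infty$ staying fixed, and $(N+1,k)$ leads to $x_F$. Leaving $(t,k)$ costs $(1+2^{-k})/(2H)$. Leaving $(N+1,k)$ incurs an additional toll of $2$.

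Call this the base task. In task $q$, the toll is waived at the single finite level $q$. Coding level $k$ by $2^{-k}$ makes the state and input sets compact, and the dynamics and costs continuous. The initial trajectories are the first branch and the path with levels $k_t=t$.

We check summability. The first mode always repeats its path. For the second mode on the base task, suppose that the highest stored path is $k_t=t+r$. Costs decrease with the level, so LMPC chooses the pointwise highest admissible plan.

- At time $0$, this plan ends at $(N,N+r)$ and enters at level $2N-1+r$.
- At time $1$, it ends at $(N+1,N+1+r)$ and moves first to level $2N+r$.
- From time $2$ on, $x_F$ is within the horizon, and the plan climbs at every step.

The new path is $k_t=t+r+2(N-1)$. Hence execution $i$ follows $k_t=t+2(N-1)i$, and the costs converge geometrically to a limit above $2$. On the base task, $c^*=3/2$.

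The family consists of the base task and the tasks $q=N+1+2(N-1)i$, $i\ge1$. In task $q$, no plan in the first $i$ executions exceeds level $q$ at time $N+1$. The highest plan therefore remains optimal, and execution $i$ costs at most $1$. LMPC costs do not increase [3, Theorem 2], so all later executions use one of the finitely many paths through $(N+1,q)$. Their costs are eventually constant. Summability holds, and $c^*\le1$.

Suppose that a local controller has bounded regret on the base task. Each use of the second branch adds more than $1/2$, so it uses that branch finitely often. No toll is visible from $x_S$, and each use reveals finitely many tolls. The toll at some level $q$ of the family is therefore never seen. On task $q$ the controller behaves identically and eventually pays $3/2$ in every iteration, so its regret grows linearly.

(b) Let $r_k=k^{-1/2}$. In $\mathbb R^3$, disjoint balls of radii $r_k$, $2^i\le k<2^{i+1}$, fit in a cube of side $O(2^{-i/6})$. These sides are summable. Lining up the cubes gives disjoint balls of radii $r_k$ that avoid $0$ and have centers $y_k\to0$.

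Take $x_1=u_0\in\{0,y_1,y_2,\dots\}$, keep the state constant until time $N+1$, and then send it to $x_F$. Proposition 1(i) applies. The initial trajectory uses $u_0=0$. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. All stage costs vanish except

$$h_{N+1}(x)=\sum_k\pm r_k^2\,\psi\big((x-y_k)/r_k\big),$$

and the family consists of all choices of signs. The partial sums converge in $C^1$ and have uniformly bounded Hessians, so Assumption 1 holds with common bounds.

With all signs positive, $J^*=0$ and choosing $y_k$ costs $1/k$. A controller with bounded regret must therefore omit some $y_k$ forever. It behaves identically when only the $k$-th sign is reversed. Then $J^*=-1/k$ and $R_T\ge T/k$. ∎

## VII. CONCLUSION

For tasks with a deadline, smooth costs with known bounds and cell-structured constraints, an optimistic terminal cost gives bounded regret for almost every small reweighting. In this setting, it improves the rate of [1], [2] from logarithmic to constant, strengthens the benchmark to the global optimum, and needs no assumptions on modes. For local controllers, bounded regret cannot be obtained from the earlier hypotheses alone, nor for every smooth cost.

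The constant is exponential in the state dimension, and feasibility comes from precomputed cells rather than from a learned safe set. Learning the cells during operation, and treating general nonlinear dynamics with coupled hard state and input constraints, are left for future work.
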